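# Minimax and Computational Limits of Inference in Joint-Sparse Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the effect of one predictor in a small target population can be learned with help from related sources. The model is row-sparse multi-output regression with Gaussian errors. Each domain has its own unknown, well-conditioned design covariance and its own unknown error covariance. Two known bounds describe the sources: one on the average size of their shifts from the target, and one on the size of their average shift. We assume that the target sample size exceeds a constant multiple of $s\log p$, that the shifts are not too large for the source sample size, and that the dimension $p$ is sufficiently large. We then determine, up to constants, the minimax error for one target row and the optimal radius of an honest confidence ball. When the shifts cancel, correcting a source-based fit with the target sample can improve on both the aggregation rate and the target-only rate by a polynomial factor. For at most $\log p$ responses and $p^{o(1)}$ sources, and under the planted clique conjecture, we also determine the best polynomial-time rate up to a factor $p^{o(1)}$, for every degree of cancellation. A debiased fused group lasso attains it. In that setting, the polynomial gain under cancellation is out of reach of every efficient algorithm.

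## 1. Introduction

Multi-omics studies record thousands of genes and a panel of proteins in many cell types, and the cell type of greatest interest often has the fewest cells. Prediction is only part of the analysis. An investigator also wants to report the effect of a named gene on the panel, in that cell type, with a valid margin of error. In a multi-output regression, this effect is one row of the target coefficient matrix.

Lim and Kolar (2026) model such data by a row-sparse target matrix and source matrices that are close to it in a mixed row norm. Following He et al. (2024), they distinguish the average size $\bar h$ of the source shifts from the size $\epsilon_D$ of the average shift. Their upper bounds for the whole matrix suggest a rule: aggregate the domains when the shifts cancel, and correct with the target sample when they align. Their lower bound involves neither cancellation nor differences between designs, and they leave confidence statements open.

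Two features complicate inference. First, unknown correlations among predictors can conceal coefficients, so shifts that cancel in the parameters need not cancel in any estimate. Second, the error for one row contains products of errors made in different domains, and it cannot be read off a Frobenius-norm rate.

We account for both features, with and without a limit on computation. For one row, and under the conditions below, the rule above correctly describes when target correction helps polynomial-time procedures. It fails in the minimax sense, because target correction can be essential even when the shifts cancel exactly.

### 1.1 Contributions

There are $p$ predictors, $K$ responses and at most $s$ active target rows. The target has $n_T$ observations, each of $L$ sources has $n_S\ge n_T$, and $N=n_T+Ln_S$. The noise level is at most one. Suppose $\bar h\le h$ and $\epsilon_D\le\epsilon$. Put $\delta=h\sqrt{\log p/n_S}$, and define

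$$
\begin{aligned}
\rho_F&=\sqrt{\frac KN}+\frac{s\log p}{N}+\epsilon+\delta,\\
\rho_D(t)&=\sqrt{\frac K{n_T}}+\frac{s\log p}{\sqrt{Nn_T}}+\epsilon\sqrt{\frac{\log p}{n_T}}+t\sqrt{\frac{s\log p}{n_T}},\\
\rho_T&=\sqrt{\frac K{n_T}}+\frac{s\log p}{n_T},\qquad\quad \rho(t)=\rho_F\wedge\rho_D(t)\wedge\rho_T .
\end{aligned}\tag{1}
$$

The three branches correspond to aggregation, target correction and the target sample alone. All results assume $2\le L\le p$ and $s\log p\le c_0n_T$.

Our first result is that **the minimax Euclidean error for one target row is of order $\rho(\delta)$**, as is the optimal radius of a confidence ball (Theorems 1 and 2). The lower bound requires $\delta\le1$ and $s^2+L(1+h^2n_S)\le p^{1-\eta}$ for a fixed $\eta>0$. For the common-radius class of Lim and Kolar, where $\epsilon=h$, it requires only $s^2\le p^{1-\eta}$.

The last term of $\rho_D(\delta)$ is a product of three quantities that the data cannot resolve: a source shift, a correlation in the source design, and a correlation in the target design. It persists under exact cancellation and does not decrease with $L$. To our knowledge, no earlier lower bound for inference contains such a term.

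Our second result is that **restricting to polynomial time replaces $\delta$ by $\sqrt\delta$ in that term**. For $K\le\log p$ and $\delta\le1$, convex programming attains $\rho(\sqrt\delta)$. If the dimension condition also holds and $L=p^{o(1)}$, an improvement by any fixed power of $p$ would contradict the standard planted clique conjecture (Theorem 3).

The gap can decide whether root-$n$ inference is possible. Take

$$K=1,\quad L=2,\quad n_T=n,\quad n_S=n^{4/3},\quad p=n^3,\quad s=n^{2/3},\quad h=n^{1/3},\quad \epsilon=0.$$

Up to subpolynomial factors, the minimax error is $n^{-1/2}$. In contrast, $\rho_F$, $\rho_T$ and, under the conjecture, the best polynomial-time error are all $n^{-1/3}$.

### 1.2 Related work

Debiasing in one population is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Our correction weights follow the last of these. Cai and Guo (2017) showed that $n^{-1/2}+s\log p/n$ is the optimal interval length for unknown design covariance when $s^2\le p^{1-\eta}$. This is the case $K=1$, $h=0$ of (1). Our lower bound stacks two layers of the sparse mixture used by them and by Ren et al. (2015). Bellec and Romon (2021) construct confidence ellipsoids for rows in a single multitask regression, assuming a known covariance or a sparse precision column. Averages of debiased estimators appear in Lee et al. (2017) and Battey et al. (2018).

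In transfer learning, Li, Cai and Li (2022) established minimax estimation rates. Tian and Feng (2023) and Li et al. (2024) debias transfer estimators and give sufficient conditions for asymptotic normality. The idea of relaxing the sparsity requirement through a source-based pilot is theirs. Meng and Li (2026) prove a general lower bound on honest interval length, which for a common discrepancy $h$ has order $N^{-1/2}+(h\wedge n_T^{-1/2})$. They note that it need not be attainable. Formula (1) gives the attainable rate in sparse regression, which can be polynomially larger.

Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015) and Gao, Ma and Zhou (2017). We use rejection kernels and Gaussian cloning from Ma and Wu and from Brennan, Bresler and Huleihel (2018). Xie and Huang (2026) study computational barriers for general linear functionals in one regression. The barrier here concerns a single coefficient, for which the one-population rate of Cai and Guo is attained efficiently.

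### 1.3 Organization and notation

Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 discusses their limits. The Appendices contain the proofs.

**Notation.** The $j$th row of $A$ is written as a column vector $A_j$. We set
$$\|A\|_{2,1}=\sum_j\|A_j\|_2,\qquad \|A\|_{2,\infty}=\max_j\|A_j\|_2,\qquad \|A\|_{2\to1}=\max_{\|u\|_2=1}\|Au\|_1 .$$
Then $\|A\|_{2\to1}\le\|A\|_{2,1}$ and $\|A^\top z\|_2\le\|A\|_{2\to1}\|z\|_\infty$. Let $\lambda_T,\lambda_S,\lambda_N$ equal $\sqrt{\log p/n}$ for $n=n_T,n_S,N$. Let $\lambda_\ell$ be the value for domain $\ell$, and put $\mu_T=\sqrt s\,\lambda_T$ and $\mu_N=\sqrt s\,\lambda_N$. The symbols $\lesssim$ and $\asymp$ hide constants.

## 2. Model and problem setup

We observe independent datasets
$$Y^\ell=X^\ell B^\ell+E^\ell,\qquad \ell=0,\dots,L,$$
with $X^\ell\in\mathbb R^{n_\ell\times p}$ and $B^\ell\in\mathbb R^{p\times K}$. Domain $0$ is the target, $n_0=n_T$, and $n_\ell=n_S$ for $\ell\ge1$. Write $\pi_\ell=n_\ell/N$, $\Delta^\ell=B^\ell-B^0$ and $\bar\Delta=\sum_\ell\pi_\ell\Delta^\ell$.

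**Structural Assumption 1 (Joint row sparsity).** The matrix $B^0$ has at most $s$ nonzero rows.

**Structural Assumption 2 (Size and cancellation of shifts).** For given $0\le\epsilon\le h$,
$$\bar h:=\sum_\ell\pi_\ell\|\Delta^\ell\|_{2,1}\le h,\qquad \epsilon_D:=\|\bar\Delta\|_{2,1}\le\epsilon .$$

The choice $\epsilon=h$ assumes no cancellation, and $\epsilon=0$ assumes exact cancellation. The parameter of interest is a prespecified row, which we label $b=B^0_1\in\mathbb R^K$. The loss is $\|\hat b-b\|_2$. Dividing by $\sqrt K$ gives the root mean squared error per response. Procedures may use $s$, $h$, $\epsilon$ and the design constants of Section 4.1.

## 3. Estimators of a target row

### 3.1 Aggregation and target correction

Let $C_1$ be the constant in Lemma A.1. Using the designs only, find weights $w^\ell\in\mathbb R^{n_\ell}$ such that, with $z^\ell=(X^\ell)^\top w^\ell/n_\ell-e_1$,

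$$\|w^\ell\|_2\le C_1\sqrt{n_\ell},\qquad \|z^\ell\|_\infty\le C_1\lambda_\ell,\qquad \Big\|\sum_\ell\pi_\ell z^\ell\Big\|_\infty\le C_1\lambda_N .\tag{2}$$

This is a convex feasibility problem. Given a pilot estimate $\hat B$ of $B^0$, define
$$\hat b^F=\hat B_1+\frac1N\sum_\ell(Y^\ell-X^\ell\hat B)^\top w^\ell,\qquad \hat b^D=\hat B_1+\frac1{n_T}(Y^0-X^0\hat B)^\top w^0 .$$
Let $\hat b^T$ be $\hat b^D$ with the pilot fitted to the target alone, taking $h=\epsilon=0$. The reported estimator $\hat b$ is whichever of the three has the smallest branch in (1). Here $t=\delta$ for the first pilot below and $t=\sqrt\delta$ for the second. If a required weight vector does not exist, we report zero.

### 3.2 Two pilots

**Contrast pilot.** Let $\Xi$ be the set of vectors in $\{-1,0,1\}^p$ with at most $2s$ nonzero entries. For each $\xi\in\Xi$ and each domain, use $X^\ell$ to choose $w_\xi^\ell$ with

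$$\|w^\ell_\xi\|_2\le C_1\sqrt{2sn_\ell},\qquad \|(X^\ell)^\top w_\xi^\ell/n_\ell-\xi\|_\infty\le C_1\sqrt{2s}\,\lambda_\ell .\tag{3}$$

Set $R_\xi(B)=N^{-1}\sum_\ell(Y^\ell-X^\ell B)^\top w^\ell_\xi$. The pilot minimizes $\max_{\xi\in\Xi}\|R_\xi(B)\|_2$ over matrices with at most $s$ nonzero rows. This is a minimum-distance estimator in the spirit of Juditsky and Nemirovski (2020). Every domain estimates the same contrast, so the shifts cancel to first order. Its computation involves exhaustive search.

**Fused pilot.** Let $C_2$ be the constant in the proof of Lemma A.3, and set $\lambda=2C_2\lambda_N+\sqrt{\delta/s}$. The pilot is the $B$-component of a solution of

$$
\begin{gathered}
\min_{B,D^1,\dots,D^L}\ \frac1{2N}\sum_\ell\|Y^\ell-X^\ell(B+D^\ell)\|_F^2+\lambda\|B\|_{2,1}\\
\text{subject to}\quad\sum_\ell\pi_\ell\|D^\ell\|_{2,1}\le h,\qquad\Big\|\sum_\ell\pi_\ell D^\ell\Big\|_{2,1}\le\epsilon,
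\end{gathered}\tag{4}
$$

where $D^0=0$. This convex program is a constrained form of the fused programs of He et al. (2024) and Lim and Kolar (2026). Solving it to additive accuracy $\lambda^2$ suffices.

## 4. Error bounds and lower bounds

### 4.1 Technical conditions

**Assumption 1 (Sub-Gaussian design).** The rows of $X^\ell$ are i.i.d. and centered, with unknown covariance $\Sigma^\ell$ whose eigenvalues lie in $[C_X^{-1},C_X]$. Each row $x$ satisfies $\|v^\top x\|_{\psi_2}\le\kappa_X(v^\top\Sigma^\ell v)^{1/2}$ for all $v$. The constants $C_X\ge8$ and $\kappa_X\ge2$ are fixed.

**Assumption 2 (Gaussian errors).** The rows of $E^\ell$ are i.i.d. $\mathcal N(0,\Gamma^\ell)$ and independent of the designs. The matrices $\Gamma^\ell\preceq I_K$ are unknown.

Assumption 2 allows correlated responses. After rescaling, it includes the independent errors of Lim and Kolar. Let $\mathcal P=\mathcal P(s,h,\epsilon)$ be the set of data laws satisfying all four assumptions. Throughout,

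$$p\ge16,\qquad s\ge2,\qquad 2\le L\le p,\qquad n_T\le n_S,\qquad s\log p\le c_0n_T,\tag{5}$$

where $c_0\in(0,1)$ is a sufficiently small constant depending on $C_X$ and $\kappa_X$.

### 4.2 Upper bounds

**Theorem 1 (Error for one row).** *Assume (5) and fix $\alpha\in(0,1)$. Under every law in $\mathcal P$, each of the following holds with probability at least $1-\alpha-C/p$.*

*(a) With the contrast pilot, $\|\hat b-b\|_2\le C_\alpha\,\rho(\delta)$.*

*(b) With the fused pilot, if $K\le\log p$ and $\delta\le1$, then $\|\hat b-b\|_2\le C_\alpha\,\rho(\sqrt\delta)$.*

*The constant $C$ depends only on $C_X$ and $\kappa_X$, and $C_\alpha$ depends also on $\alpha$.*

### 4.3 A minimax lower bound

For a fixed $\eta\in(0,1)$, consider the condition

$$\delta\le1,\qquad s^2+L(1+h^2n_S)\le p^{1-\eta}.\tag{6}$$

A shift of size $h$ can be hidden in about $h/\lambda_S$ rows. The second inequality imposes the square-root dimension condition of Cai and Guo on those rows as well as on the target support.

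**Theorem 2 (Minimax lower bound).** *Under (5) and (6), there is a constant $c_\eta>0$, depending only on $\eta$, such that*
$$\inf_{\tilde b}\sup_{P\in\mathcal P}P\{\|\tilde b-b\|_2\ge c_\eta\,\rho(\delta)\}\ge\tfrac13,$$
*where the infimum includes randomized estimators. If $\epsilon=h$, condition (6) may be replaced by $s^2\le p^{1-\eta}$. In that case the supremum may also be restricted to i.i.d. standard normal errors and $\max_\ell\|\Delta^\ell\|_{2,1}\le h$.*

**Remark 1 (Confidence balls).** For $p\ge2C/\alpha$, Theorem 1(a) gives a ball of radius $C_{\alpha/2}\rho(\delta)$ with coverage at least $1-\alpha$ throughout $\mathcal P$. Conversely, apply Theorem 2 to the center of any ball with this coverage. The supremum over $\mathcal P$ of the probability that its radius is at least $c_\eta\rho(\delta)$ is then at least $1/3-\alpha$. Hence, under the conditions of Theorem 2, $\rho(\delta)$ is the optimal order of the radius for each $\alpha<1/3$.

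### 4.4 A computational lower bound

In the planted clique problem $\mathrm{PC}(M,\kappa)$, the null hypothesis is an Erdős–Rényi graph on $M$ vertices with edge probability $1/2$. Under the alternative, a uniformly chosen set of $\kappa$ vertices is made a clique.

**Planted clique conjecture.** For every $\gamma>0$ and every sequence with $M\to\infty$ and $\kappa\le M^{1/2-\gamma}$, no sequence of randomized polynomial-time tests for $\mathrm{PC}(M,\kappa)$ has both error probabilities tending to zero.

As usual in such reductions, tests may depend on the parameter sequence, and algorithms may use real arithmetic and sample Gaussian variables. Ma and Wu (2015) discuss discretization.

**Theorem 3 (Polynomial-time lower bound).** *Assume the planted clique conjecture. Consider any sequence of problems with $p\to\infty$ that satisfies (5), (6), $K\le\log p$ and $\log L=o(\log p)$. For every $\gamma>0$ and every randomized polynomial-time estimator $\tilde b$,*
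$$\liminf_{p\to\infty}\ \sup_{P\in\mathcal P}P\{\|\tilde b-b\|_2\ge p^{-\gamma}\rho(\sqrt\delta)\}\ge\tfrac14 .$$

The theorem applies in particular to the center of any efficiently computed confidence ball.

### 4.5 Matching regimes and the computational gap

In this subsection the conditions of all three theorems are in force.

Suppose first that $\epsilon=h$. Then $\mu_T\sqrt\delta=\lambda_T\sqrt{sh\lambda_S}\le\lambda_T(h+s\lambda_S)$, so $\rho(\sqrt\delta)\lesssim\sqrt L\,\rho(\delta)$. With boundedly many sources and no assumed cancellation, the convex procedure is minimax optimal.

Suppose next that $\epsilon\le\delta$. Since
$$\mu_T\mu_N+\mu_T\sqrt\delta\ \ge\ \mu_T\sqrt{\mu_N^2+\delta}\ \ge\ \mu_T^2\wedge(\mu_N^2+\delta),$$
we have $\rho(\sqrt\delta)\asymp\rho_F\wedge\rho_T$. Up to subpolynomial factors, an efficient procedure can do no better than choose between aggregation and the target sample alone. The minimax rate can be polynomially smaller, as the example in Section 1.1 shows. Table 1 expresses the comparison through the heterogeneity that can be tolerated.

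**Table 1.** Values of $h$ for which each rate is $O(n_T^{-1/2})$, when $K=1$, $L$ is bounded and $\sqrt{n_T}\ll s\log p\lesssim\sqrt N$.

| | Minimax rate $\rho(\delta)$ | Polynomial-time rate $\rho(\sqrt\delta)$ |
|---|---|---|
| No cancellation, $\epsilon=h$ | $h\lesssim1/\sqrt{\log p}$ | $h\lesssim1/\sqrt{\log p}$ |
| Exact cancellation, $\epsilon=0$ | $h\lesssim\sqrt{n_S/s}\,/\log p$ | $h\lesssim\sqrt{n_S/(n_T\log p)}$ |

## 5. Discussion

Both heterogeneity measures are intrinsic to inference. The average shift enters (1) as a bias, which target correction multiplies by $\sqrt{\log p/n_T}$. The individual shifts enter through $\delta$, because unknown source correlations allow them to conceal part of the target matrix. Their cost after target correction depends on the available computation.

Several limits remain. The procedures use known bounds $s$, $h$ and $\epsilon$. For $\epsilon<h$, we do not claim that $\rho(\delta)$ is sharp outside (6). For $K>1$, one term of the lower bound uses correlated errors, so the rate under cancellation could be smaller if the errors are known to be independent. Finally, the polynomial-time rate is not settled when $K$ or $L$ grows as a power of $p$.

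## Appendices

Appendix A proves the upper bounds. Appendix B constructs a family of difficult distributions and proves Theorem 2. Appendix C generates members of the same family from a random graph.

## A. Proof of Theorem 1

### A.1 High-probability ingredients

We use a standard tail bound. A centered Gaussian vector in $\mathbb R^K$ with covariance at most $\sigma^2I$ has norm at most $\sigma(\sqrt K+\sqrt{2x})$ with probability at least $1-e^{-x}$.

**Lemma A.1 (Design event).** *There is a constant $C_1$, depending only on $C_X$ and $\kappa_X$, such that the following hold with probability at least $1-C/p$. Every column of $X^\ell$ has norm at most $C_1\sqrt{n_\ell}$. Weights satisfying (2) and (3) exist. For every $\ell$ and every $D\in\mathbb R^{p\times K}$,*
$$\|D\|_F\le C_1\big(n_\ell^{-1/2}\|X^\ell D\|_F+\lambda_\ell\|D\|_{2,1}\big).\tag{7}$$

*Proof.* We use the restricted curvature bound of Loh and Wainwright (2012, Supplementary Lemmas 13 and 15). Under Assumption 1, with probability at least $1-Ce^{-cn_\ell}$,
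$$n_\ell^{-1}\|X^\ell v\|_2^2\ge c\|v\|_2^2-C\lambda_\ell^2\|v\|_1^2\quad\text{for all }v\in\mathbb R^p .$$
This gives (7) for one column. For several columns, combine the triangle inequality with Minkowski's inequality $(\sum_k\|De_k\|_1^2)^{1/2}\le\|D\|_{2,1}$.

The compact convex set
$$\{(X^\ell)^\top w/n_\ell+z:\ \|w\|_2\le C_1\sqrt{n_\ell},\ \|z\|_\infty\le C_1\lambda_\ell\}$$
has support function $C_1(n_\ell^{-1/2}\|X^\ell v\|_2+\lambda_\ell\|v\|_1)\ge\|v\|_2$. It therefore contains the Euclidean unit ball. Since $\|\xi\|_2\le\sqrt{2s}$, rescaling gives (3).

For (2), take $w^\ell=X^\ell(\Sigma^\ell)^{-1}e_1$. Each coordinate of $z^\ell$ is an average of $n_\ell$ independent centered variables with bounded sub-exponential norms. Each coordinate of $\sum_\ell\pi_\ell z^\ell$ is an average of $N$ such variables. For large $C_1$, Bernstein's inequality bounds the failure probability of each coordinate constraint by $2p^{-3}$. It also bounds the failure probability of each constraint on a weight norm or column norm by $e^{-cn_\ell}$. A union bound and (5) finish the proof. ∎

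From now on, condition on designs in this event. Take $c_0$ small enough that $C_1\sqrt{2s}\,\lambda_T\le1/8$. The next two lemmas also apply to the target alone, with $N=n_T$ and $h=\epsilon=0$.

### A.2 Bounds for the pilots

**Lemma A.2 (Contrast pilot).** *With probability at least $1-\alpha/2$,*
$$\|\hat B-B^0\|_{2\to1}\le C_\alpha\Big\{\epsilon+\sqrt s\Big(\mu_N+\sqrt{K/N}+\delta\Big)\Big\}.$$

*Proof.* Put $z_\xi^\ell=(X^\ell)^\top w_\xi^\ell/n_\ell-\xi$. Then
$$R_\xi(B^0)=\bar\Delta^\top\xi+\sum_{\ell\ge1}\pi_\ell(\Delta^\ell)^\top z^\ell_\xi+\frac1N\sum_\ell(E^\ell)^\top w_\xi^\ell .$$
The first two terms have norms at most $\epsilon$ and $C_1\sqrt{2s}\,\delta$. The third is Gaussian with covariance at most $(2C_1^2s/N)I$. Since $|\Xi|\le(2p+1)^{2s}$, a union bound shows that $R^*=\max_\xi\|R_\xi(B^0)\|_2$ obeys the asserted bound.

Fix a unit vector $u\in\mathbb R^K$ and put $d=(B^0-\hat B)u$. Then $\xi=\operatorname{sign}(d)$ belongs to $\Xi$. As $\|z^\ell_\xi\|_\infty\le1/2$,
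$$\tfrac12\|d\|_1\le\Big\langle\xi+\sum_\ell\pi_\ell z^\ell_\xi,\ d\Big\rangle=u^\top\{R_\xi(\hat B)-R_\xi(B^0)\}\le2R^* .$$
The last inequality uses the minimizing property of $\hat B$. Take the maximum over $u$. ∎

**Lemma A.3 (Fused pilot).** *If $K\le\log p$ and $\delta\le1$, then with probability at least $1-C/p$,*
$$\|\hat B-B^0\|_{2,1}\le C\{\epsilon+\sqrt s(\mu_N+\sqrt\delta)\}.$$

*Proof.* By the Gaussian tail bound and a union bound, there is a constant $C_2$ such that, with the stated probability,
$$\Big\|\frac1N\sum_\ell(X^\ell)^\top E^\ell\Big\|_{2,\infty}\le C_2\lambda_N,\qquad \max_{\ell\ge1}\Big\|\frac1{n_S}(X^\ell)^\top E^\ell\Big\|_{2,\infty}\le C_2\lambda_S .$$
Let $H=\hat B-B^0$, $H^\ell=\hat D^\ell-\Delta^\ell$ and $\bar H=\sum_\ell\pi_\ell H^\ell$. Feasibility gives $\sum_\ell\pi_\ell\|H^\ell\|_{2,1}\le2h$ and $\|\bar H\|_{2,1}\le2\epsilon$. Put $\mathcal Q=N^{-1}\sum_\ell\|X^\ell(H+H^\ell)\|_F^2$, and let $\mathcal S$ be the row support of $B^0$.

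Compare the objective (4) with its value at the truth. Using $\|B^0\|_{2,1}-\|\hat B\|_{2,1}\le2\|H_{\mathcal S}\|_{2,1}-\|H\|_{2,1}$, we obtain
$$\tfrac12\mathcal Q+\tfrac\lambda2\|H\|_{2,1}\le2\lambda\|H_{\mathcal S}\|_{2,1}+2C_2\delta+\lambda^2,\tag{8}$$
where $\lambda^2$ is the optimization tolerance.

Next apply (7) to $H+H^\ell$, average with weights $\pi_\ell$, and use Jensen's inequality. This gives
$$\|H_{\mathcal S}\|_{2,1}\le\sqrt s\,\|H+\bar H\|_F+2\epsilon\le C_1\sqrt s\big(\sqrt{\mathcal Q}+\lambda_T\|H\|_{2,1}+2\delta\big)+2\epsilon .$$
Substitute this into (8). Since $C_1\sqrt s\lambda_T\le1/8$ and $2C_1\lambda\sqrt{s\mathcal Q}\le\mathcal Q/2+2C_1^2s\lambda^2$, we get
$$\|H\|_{2,1}\lesssim s\lambda+\sqrt s\,\delta+\epsilon+\delta/\lambda .$$
The choice of $\lambda$ and the condition $\delta\le1$ give the claim. ∎

### A.3 Completion of the proof

Direct substitution gives
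$$
\begin{aligned}
\hat b^D-b&=\frac1{n_T}(E^0)^\top w^0+(B^0-\hat B)^\top z^0,\\
\hat b^F-b&=\frac1N\sum_\ell(E^\ell)^\top w^\ell+(B^0-\hat B)^\top\sum_\ell\pi_\ell z^\ell+\bar\Delta_1+\sum_{\ell\ge1}\pi_\ell(\Delta^\ell)^\top z^\ell .
\end{aligned}
$$
Write $A=\|\hat B-B^0\|_{2\to1}$. By (2) and the Gaussian tail bound, with probability at least $1-\alpha/2$,
$$\|\hat b^D-b\|_2\lesssim\sqrt{K/n_T}+\lambda_TA,\qquad \|\hat b^F-b\|_2\lesssim\sqrt{K/N}+\lambda_NA+\epsilon+\delta .$$

Lemmas A.2 and A.3 give $A\lesssim\epsilon+\sqrt s(\mu_N+\sqrt{K/N}+t)$, with $t=\delta$ and $t=\sqrt\delta$ respectively. Since $\mu_N\le\mu_T\le1$, the first error is $O(\rho_D(t))$. For both values of $t$ we have $\mu_Nt\le\mu_N^2+\delta$, so the second error is $O(\rho_F)$. The target-only pilot has $A\lesssim\sqrt s(\mu_T+\sqrt{K/n_T})$, so $\|\hat b^T-b\|_2\lesssim\rho_T$.

The choice among the three estimators is deterministic. Adding the failure probabilities for the chosen one proves the theorem. ∎

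## B. Proof of the minimax lower bound

Define
$$
\begin{gathered}
r_1=\mu_N^2,\qquad r_2=\epsilon\wedge\mu_N\mu_T,\qquad r_3=\epsilon\lambda_T\wedge\mu_T^2,\qquad r_4=\delta\wedge\mu_N\mu_T,\\
r_5=\mu_T(\delta\wedge\mu_T),\qquad r_6=\sqrt{K/N},\qquad r_7=\epsilon\wedge\sqrt{K/n_T},\qquad r_8=\delta\wedge\sqrt{K/n_T}.
\end{gathered}
$$
We have $\rho_F=r_1+r_6+\epsilon+\delta$ and $\rho_D(\delta)\wedge\rho_T\le\sqrt{K/n_T}+\mu_N\mu_T+r_3+r_5$. Hence $\rho(\delta)\le\sum_ir_i$. It suffices to prove the bound with each positive $r_i$ in place of $\rho(\delta)$, and then use the largest. Below, $c>0$ is a sufficiently small constant depending only on $\eta$.

### B.1 A two-layer family

Let $I$ and $J$ be disjoint subsets of $\{2,\dots,p\}$. For $U\subset I$ of size $q\le s-1$ and $V\subset J$ of size $k$, put $u=\mathbf 1_U/\sqrt q$ and $v=\mathbf 1_V/\sqrt k$. Given small parameters $(a,g;a',g',f)$, let $\tau^{-2}=1-a^2-a'^2$. Draw $y\sim\mathcal N(0,\tau^2)$ and standard Gaussian $x_1,z_I,z_J$ independently, and set

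$$x_I=z_I+u\,(ay+gx_1),\qquad x_J=z_J+v\,(a'y-g'u^\top x_I+fx_1).\tag{9}$$

The first response is $y$. All other predictors and responses are independent standard normal variables.

As a function of $y$, the log density equals, up to an additive constant,
$$-\frac{y^2}{2\tau^2}-\frac12(u^\top x_I-gx_1-ay)^2-\frac12(v^\top x_J+g'u^\top x_I-fx_1-a'y)^2 .$$
Thus $y\mid x\sim\mathcal N(\beta^\top x,1)$, where $\beta=a(u-ge_1)+a'(v+g'u-fe_1)$.

Give the target parameters $(a_0,g_0;0,0,0)$ and every source parameters $(a_1,g_1;a',g',f)$. Split the sources into pairs, with one triple if $L$ is odd. Assign multipliers $\omega_\ell$ equal to $(1,-1)$ in each pair and $(1,1,-2)$ in the triple. All domains share $U$, and sources in the same group share $V$. Finally, divide $x_J$ by $\omega_\ell$ in source $\ell$.

If the parameters are below a small absolute constant, the design covariance before this division is within $1/2$ of the identity in operator norm. After the division its eigenvalues lie in $[1/8,2]$. Assumptions 1 and 2 therefore hold, with $\Gamma^\ell=I_K$.

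Only the first column $\beta^\ell$ of $B^\ell$ is nonzero. It satisfies

$$
\begin{gathered}
\beta^0=a_0(u-g_0e_1),\\
\beta^\ell-\beta^0=\omega_\ell a'v+(a_1+a'g'-a_0)u+(a_0g_0-a_1g_1-a'f)e_1 .
\end{gathered}\tag{10}
$$

The terms $\omega_\ell a'v$ cancel within each group. The target is $s$-sparse, and the first coordinate of $b$ is $-a_0g_0$.

Let $Q$ be the data law obtained by using $x_I=z_I$ and $x_J=z_J$ in place of (9), with the same response variances and multipliers. This law need not belong to $\mathcal P$. Reversing the sign of the first predictor in every domain preserves $Q$ and $\mathcal P$, and it changes $b$ to $-b$.

### B.2 Hiding one layer

**Lemma B.1.** *Let $\zeta\in\mathbb R^n$ have independent centered Gaussian coordinates. Suppose each variance is at most $1/4$ and their sum is at most $\vartheta k\log p$. Let $W$ be any further data. Let $G\in\mathbb R^{n\times d}$ be standard Gaussian and let $V$ be a uniform $k$-subset of $\{1,\dots,d\}$, independent of each other and of $(W,\zeta)$. Then the chi-squared divergence of the law of $(W,\zeta,G+\zeta\mathbf 1_V^\top/\sqrt k)$ from that of $(W,\zeta,G)$ satisfies*
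$$\log(1+\chi^2)\le k^2(p^{2\vartheta}-1)/d .$$

*Proof.* Let $V'$ be an independent copy of $V$, let $O=|V\cap V'|$, and let $\sigma_i^2$ be the variances. Integrating the product of two Gaussian likelihood ratios gives
$$1+\chi^2=\mathbb E\,e^{\|\zeta\|_2^2O/k}=\mathbb E\prod_i(1-2\sigma_i^2O/k)^{-1/2}\le\mathbb E\,p^{2\vartheta O}.$$
The inequality uses $-\log(1-x)\le2x$ on $[0,1/2]$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). The last expectation is therefore at most $\{1+(k/d)(p^{2\vartheta}-1)\}^k$. ∎

Take $|I|=|J|=\lfloor(p-1)/2\rfloor\ge p/4$ and $q=s-1$. Choose $U$ and the sets $V$ of the different groups independently and uniformly. Call the resulting mixture $\bar P$. Suppose

$$a_0,g_0\le c\mu_T,\qquad a_1,g_1\le c\mu_N,\qquad a',g',f\le c\lambda_S\sqrt k\le c\sqrt2,\qquad Lk^2\le2p^{1-\eta}.\tag{11}$$

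We remove the two layers in turn.

First fix $U$. A source group has at most $3n_S$ observations. In each, the variable $a'y-g'u^\top x_I+fx_1$ has variance $O(c^2k\lambda_S^2)$. Lemma B.1 applies with $\vartheta=O(c^2)$, and the groups are independent given $U$. Replacing every $x_J$ by $z_J$ therefore costs $\log(1+\chi^2)\le8p^{-\eta}(p^{2\vartheta}-1)$.

Next, the variables $ay+gx_1$ over all $N$ observations have total variance $O(c^2q\log p)$. Lemma B.1, now applied to $U$, removes the first layer with the same bound.

Finally, $\sup_{p\ge16}p^{-\eta}(p^{2\vartheta}-1)\to0$ as $\vartheta\to0$. For small $c$, the inequality $\mathrm{TV}\le\sqrt{\chi^2}$ and the triangle inequality give

$$\mathrm{TV}(\bar P,Q)\le1/32.\tag{12}$$

If $a'=g'=f=0$, only the first layer is present, and the only dimension condition needed is $s^2\le p^{1-\eta}$.

The sign-reversed mixture also satisfies (12). The two mixtures are thus within $1/16$ in total variation, while their values of $b$ are $2a_0g_0$ apart. Le Cam's testing argument gives, for every estimator,

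$$\sup_{P\in\mathcal P}P\{\|\tilde b-b\|_2\ge a_0g_0\}\ge15/32,\tag{13}$$

provided the shifts in (10) satisfy Structural Assumption 2.

### B.3 The terms $r_1,\dots,r_5$

For $0<t\le\delta\le1$, define
$$k_t=\lceil t/\lambda_S^2\rceil,\qquad F_t=\lambda_S\sqrt{k_t},\qquad A_t=t/F_t .$$
Then $A_t\le F_t\le\sqrt2$, $A_tF_t=t$ and $A_t\sqrt{k_t}=t/\lambda_S\le h$. Also $k_t\le1+h\sqrt{n_S}$, so (6) gives $Lk_t^2\le2p^{1-\eta}$.

Use the parameters below. In the last two rows $k=k_t$, with $t=r_4$ and $t=\delta\wedge\mu_T$ respectively.

| Term | $a_0$ | $g_0$ | $a_1$ | $g_1$ | $a'$ | $g'$ | $f$ |
|---|---|---|---|---|---|---|---|
| $r_1$ | $c\mu_N$ | $c\mu_N$ | $a_0$ | $g_0$ | 0 | 0 | 0 |
| $r_2$ | $cr_2/\mu_T$ | $c\mu_T$ | $a_0$ | 0 | 0 | 0 | 0 |
| $r_3$ | $cr_3/\mu_T$ | $c\mu_T$ | 0 | 0 | 0 | 0 | 0 |
| $r_4$ | $ct/\mu_T$ | $c\mu_T$ | $a_0$ | 0 | $cA_t$ | 0 | $cF_t$ |
| $r_5$ | $c^2t$ | $c\mu_T$ | 0 | 0 | $cA_t$ | $cF_t$ | $g'g_0$ |

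Every row satisfies the applicable parts of (11) and has $a_0g_0\ge c^3r_i$. By (10), the shifts are as follows.

- For $r_1$ they vanish.
- For $r_2$ they equal $c^2r_2e_1$, with $\ell_1$ norm at most $\epsilon$.
- For $r_3$ they equal $-\beta^0$, with $\ell_1$ norm at most $2\sqrt s\,a_0\le2c\epsilon$.
- For $r_4$ and $r_5$ they equal $\omega_\ell a'v$. They cancel exactly and have $\ell_1$ norm at most $2ch$.

Thus (13) proves all five bounds.

### B.4 The terms $r_6,r_7,r_8$

Let $b$ range over $\{\pm r/\sqrt K\}^K$. Give the target the coefficient matrix $e_1b^\top$, a standard Gaussian design and standard Gaussian errors. For $n$ observations of this kind, the Kullback–Leibler divergence between adjacent vertices of the cube is $2nr^2/K$.

For $r_6$, take $r=c^2r_6$ and give every source the target distribution. For $r_7$, take $r=c^2r_7$ and give every source zero coefficients, with standard Gaussian design and errors. In both cases Structural Assumption 2 holds. By Pinsker's inequality, adjacent data laws are within $1/8$ in total variation.

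For $r_8$, put $t=r_8$, $k=k_t$, $a'=cA_t$, $f=cF_t$ and $r=a'f/(1+a'^2)\ge c^2r_8/2$. Write $\bar b=b/r$. In each source, draw the whole response vector $y$ and the predictors outside $J$ as independent standard Gaussians, and set
$$x_J=\omega_\ell^{-1}\{z_J+v\,(a'\bar b^\top y-fx_1)\}.$$
Completing the square gives
$$\Gamma^\ell=(I+a'^2\bar b\bar b^\top)^{-1}\preceq I,\qquad B^\ell=e_1b^\top+\frac{\omega_\ell a'}{1+a'^2}\,v\bar b^\top .$$
The design eigenvalues again lie in $[1/8,2]$. The shifts cancel exactly and have mixed norm at most $2ch$. Mix over the sets $V$. By Lemma B.1, as in Section B.2, the source data are within $1/32$ in total variation of a law that does not depend on $b$. Adjacent target laws are within $1/16$ for small $c$. Hence adjacent laws of the complete data are again within $1/8$.

In all three cases, draw $b$ uniformly and let $\mathcal H$ count the coordinates whose sign $\tilde b$ gets wrong. Testing each coordinate gives $\mathbb E\mathcal H\ge7K/16$. Since $\mathcal H\le K$, it follows that $\mathbb P(\mathcal H\ge K/8)\ge5/14>1/3$. On this event $\|\tilde b-b\|_2\ge r/\sqrt8$. This proves the first assertion of Theorem 2.

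If $\epsilon=h$, then $\delta\le\epsilon$ and $\mu_T\delta\le\epsilon\lambda_T$. Hence $r_4\le r_2$, $r_5\le r_3$ and $r_8\le r_7$. The five remaining constructions use only $s^2\le p^{1-\eta}$, standard normal errors and shifts of norm at most $h$. This proves the second assertion. ∎

## C. Proof of the computational lower bound

Suppose that along a subsequence

$$\sup_{P\in\mathcal P}P\{\|\tilde b-b\|_2\ge p^{-\gamma}\rho(\sqrt\delta)\}\le1/4.\tag{14}$$

We construct a planted clique test with vanishing errors. All statements below concern large $p$ in this subsequence.

### C.1 Choice of parameters

Theorem 2 and (14) force $\rho(\sqrt\delta)\ge c_\eta p^\gamma\rho(\delta)$. The two rates share the branches $\rho_F$ and $\rho_T$, so $\rho(\delta)=\rho_D(\delta)$. Put
$$t=\delta\wedge\mu_T^2,\qquad r=(\epsilon+t)\wedge\mu_T\sqrt t=\min\{\epsilon+\delta,\ \mu_T\sqrt\delta,\ \mu_T^2\}.$$
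Comparing each branch of (1) with $\rho_D(\delta)$ shows that $\rho(\sqrt\delta)\le\rho_D(\delta)+r$. Therefore

$$\rho(\sqrt\delta)\le2r,\qquad \mu_T\sqrt t\ge r\gtrsim p^\gamma\big(n_T^{-1/2}+\mu_T\mu_N\big).\tag{15}$$

Let $\kappa=\lfloor t/\lambda_S^2\rfloor$. By (15), $ts\log p\gtrsim p^{2\gamma}$ and $t\gtrsim p^{2\gamma}s\log p/N$. Together with $L=p^{o(1)}$, $t\le1$ and (6), these imply

$$s\ge st\ge p^\gamma,\qquad \kappa\ge s,\qquad \kappa^2\le p^{1-\eta},\qquad Nt\le p^{o(1)}\kappa,\qquad N\le p^{o(1)}s\kappa .\tag{16}$$

Set $\gamma'=(\gamma\wedge\eta)/4$, $\theta=p^{-\gamma'}$ and $M=\lceil\kappa^2/\theta\rceil$. Then $p^{2\gamma}\le M\le p$ and $\kappa^2\le\theta M\le M^{1-\gamma'}$. The conjecture therefore applies to $\mathrm{PC}(M,\kappa)$. Moreover, $N$ and $p$ are polynomial in $M$.

Fix disjoint vertex sets $I,J,J_0$ with $|I|=\lfloor sM/(3\kappa)\rfloor$ and $|J|=|J_0|=\lfloor M/3\rfloor$. Identify $I$ and $J$ with disjoint subsets of the predictors $\{2,\dots,p\}$. Under the alternative, let $U$ and $V$ be the parts of the clique in $I$ and $J$. By Chebyshev's inequality, with probability tending to one the clique meets $J_0$ and

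$$q=|U|\in[s/4,s/2],\qquad k=|V|\in[\kappa/4,\kappa/2].\tag{17}$$

Consider the family of Section B.1, with the same $V$ in every group and with
$$a_1=g_1=0,\qquad g_0=\theta\mu_T,\qquad a'=\theta\sqrt t,\qquad g'=\frac{\theta r}{\mu_T\sqrt t}\le\theta,\qquad a_0=a'g' .$$
Take $f=g'g_0$ if $\epsilon\le t$, and $f=0$ otherwise. Then $a_0g_0=\theta^3r$, $a_0\le\theta\mu_T$ and $f\le2\theta^2\sqrt t$. All these parameters tend to zero.

By (10), the shifts equal $\omega_\ell a'v$ when $\epsilon\le t$. Otherwise they equal $\omega_\ell a'v+\theta^3re_1$, and in that case $r\le2\epsilon$. Also $a'\sqrt k\le\theta t/\lambda_S\le\theta h$. The law therefore belongs to $\mathcal P$, and so does its sign reversal.

By (15), $p^{-\gamma}\rho(\sqrt\delta)<\theta^3r$. It follows from (14) that, under either law, the first coordinate of $\tilde b$ has the correct sign with probability at least $3/4$.

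### C.2 From a graph to Gaussian arrays

Let $\phi$ be the standard normal density, $\nu_0=1/(4\sqrt{\log M})$ and $\Lambda(x)=e^{\nu_0x-\nu_0^2/2}$. Replace each present edge by a draw from $\Lambda\phi$, the density of $\mathcal N(\nu_0,1)$. Replace each absent edge by a draw from the density proportional to $(2-\Lambda)_+\phi$. Rejection sampling produces the latter draw in $O(\log M)$ attempts, with failure probability at most $M^{-3}$.

The Gaussian tail bound gives $\int(\Lambda-2)_+\phi\le M^{-3}$. A fair random edge is thus mapped to within $O(M^{-3})$ of $\mathcal N(0,1)$ in total variation. At a total cost of $O(1/M)$, we may treat the edge variables as independent unit-variance Gaussians, with mean $\nu_0$ inside the clique and mean zero elsewhere.

For a matrix $Z$ with $\|Z\|_{\mathrm{op}}\le1$, define
$$\Phi(Z,G)=ZG+\Psi G',\qquad \Psi\Psi^\top=I-ZZ^\top,$$
where $G'$ is a fresh standard Gaussian matrix. If $\|Z\|_{\mathrm{op}}>1$, replace $Z$ by zero. Suppose $G$ is independent of $Z$ and has independent unit-variance Gaussian entries with mean matrix $\Theta$. Then, given $Z$, the matrix $\Phi(Z,G)$ has independent unit-variance Gaussian entries with mean $Z\Theta$.

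Let $m=\lceil128\log M\rceil$, and apply $\Phi$ to each edge variable with $Z=m^{-1/2}\mathbf 1_m$. This yields $m$ Gaussian arrays that are independent given the clique. Their mean inside the clique is $\nu=\nu_0/\sqrt m=p^{-o(1)}$.

### C.3 From an array to regression data

A *guess* is a triple $(z,q,k)$ with $z\in J_0$ and with integers $q,k$ in the ranges (17). It is correct if $z$ lies in the clique, $q=|U|$ and $k=|V|$. Given a guess and one array $G$, we build a dataset as follows.

Draw all responses and predictors from $Q$, before division by the multipliers. Let $\mathbf y^0$ and $\mathbf x_1^0$ be the first response and first predictor of the target. Let $\mathbf y$, $\mathbf x_1$ and $X_I$ be the corresponding blocks of the stacked sources. Put
$$Z^0=\frac{a_0\mathbf y^0+g_0\mathbf x^0_1}{\nu\sqrt q},\qquad Z^1=\Big[\frac{a'\mathbf y+f\mathbf x_1}{\nu\sqrt k},\ \ -\frac{g'X_I}{\nu\sqrt{qk}}\Big].$$
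Overwrite the target's $I$-block by $\Phi(Z^0,G_{\{z\}\times I})$. Overwrite the sources' $J$-block by $\Phi(Z^1,G_{(\{z\}\cup I)\times J})$, with row $z$ listed first. Then divide that block by $\omega_\ell$ in source $\ell$. The two submatrices of $G$ use disjoint sets of edges.

Under the null, the dataset has law $Q$ for every guess.

Under the alternative, with a correct guess, the two submatrices have means $\nu\mathbf 1_U^\top$ and $\nu\mathbf 1_{\{z\}\cup U}\mathbf 1_V^\top$. When $Z^0$ and $Z^1$ have operator norm at most one, the overwritten blocks therefore have conditional means
$$(a_0\mathbf y^0+g_0\mathbf x_1^0)\,u^\top\qquad\text{and}\qquad(a'\mathbf y-g'X_Iu+f\mathbf x_1)\,v^\top,$$
exactly as in (9).

It remains to check the norms. We use (16), the bound $|I|\le s\kappa/\theta$, and the standard estimate $\mathbb E\|X_I\|_{\mathrm{op}}^2\lesssim N+|I|$. These give
$$
\begin{aligned}
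\mathbb E\|Z^0\|^2_{\mathrm{op}}&\lesssim\frac{\theta^2n_T\mu_T^2}{\nu^2s}\le p^{o(1)}\theta^2,\\
\mathbb E\|Z^1\|^2_{\mathrm{op}}&\lesssim\frac{\theta^2Nt}{\nu^2\kappa}+\frac{\theta^2(N+|I|)}{\nu^2s\kappa}\le p^{o(1)}\theta .
\end{aligned}
$$
Both tend to zero. By Markov's inequality, the dataset is within $o(1)$ in total variation of the law constructed in Section C.1.

### C.4 The test

For each guess, build one dataset from each of the $m$ arrays, using fresh auxiliary randomness. Multiply the first predictor of each dataset by an independent uniform sign $\varsigma$, and run $\tilde b$. Call the trial a success if the first coordinate of $\tilde b$ has sign $-\varsigma$, counting zero as positive. Declare that a clique is present if some guess has at least $5m/8$ successes. There are at most $M^3$ guesses, so the test runs in polynomial time.

Under the null, sign reversal preserves $Q$, so each dataset is independent of its sign. For each guess, the number of successes is $\mathrm{Binomial}(m,1/2)$. Hoeffding's inequality and a union bound give a type I error of at most $M^3e^{-m/32}+O(1/M)=o(1)$.

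Under the alternative, condition on a clique that meets $J_0$ and satisfies (17). For a correct guess the $m$ trials are independent, and each succeeds with probability at least $3/4-o(1)$. The type II error also tends to zero.

This contradicts the planted clique conjecture and proves Theorem 3. ∎
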